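\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\title{A Short Proof for Random Fourier Features:\\ One Identity, a Scaling Inequality,\\ and the Resulting Training and Test Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\train}{\mathrm{train}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
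\newcommand{\K}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zo}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
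\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Liao, Couillet and Mahoney showed that the expected resolvent of a random Fourier feature (RFF) Gram matrix is close in spectral norm to an explicit deterministic matrix, when the number of samples $n$ and the number of frequencies $N$ grow proportionally.
This article gives a short and complete proof.
It consists of one leave-one-out identity, bounded by H\"older's inequality, and one scaling inequality, which settles uniqueness and stability of the fixed-point equation together.
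The only probabilistic input is Gaussian concentration for Lipschitz functions.
The proof gives the rate $O(n^{-1/2})$ and puts no condition on the data dimension.
Their formulas for the training and test errors follow by giving the test points a small weight.
This needs no second leave-one-out expansion, and it removes their distributional assumption on the data.
\end{abstract}

\tableofcontents

\section{Introduction}

A random feature model with far more features than samples behaves like a kernel method.
When the two numbers are comparable, the randomness of the features no longer averages out, and the kernel prediction has to be corrected.
Random matrix theory expresses the correction through a \emph{deterministic equivalent}~\cite{HLN07}, a nonrandom matrix that can stand in for the resolvent of the Gram matrix.

We study this correction for random Fourier features~\cite{RR07}.
Given data $\X=[\x_1,\ldots,\x_n]\in\RR^{p\times n}$ and a matrix $\W\in\RR^{N\times p}$ of independent $\NN(0,1)$ entries, the feature matrix and the resolvent are
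\begin{equation}\label{eq:Q}
\bSigma_\X\equiv\begin{bmatrix}\cos(\W\X)\\ \sin(\W\X)\end{bmatrix}\in\RR^{2N\times n},
\qquad
\Q\equiv\Big(\frac1n\bSigma_\X^\T\bSigma_\X+\lambda\I_n\Big)^{-1},\quad\lambda>0,
\end{equation}
with the functions applied entry by entry.
The mean of $\bSigma_\X^\T\bSigma_\X/N$ is the Gaussian kernel matrix, which is the sum of a cosine part $\K_{\cos}$ and a sine part $\K_{\sin}$.
The main theorem of Liao, Couillet and Mahoney~\cite[Theorem~1]{LCM20} says that $\EE[\Q]$ is well approximated once these two parts are shrunk by two different factors, which solve a pair of coupled equations.

Two properties set this model apart from the usual sample covariance models.
The cosine and sine features of one frequency are dependent.
Moreover, the cosine features are not centered, so that $\|\K_{\cos}\|$ is of order $n$.
We show that neither property calls for a long proof.

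\subsection{Warm-up: Stability of the Mar\v{c}enko--Pastur Equation}

A proof of a deterministic equivalent usually shows that some expectation nearly solves a fixed-point equation, and then that near solutions are close to the exact one.
Consider the second step for the Mar\v{c}enko--Pastur equation~\cite{MP67} with ratio $c>0$, written as
\[
\bar d=1+\varphi(\bar d),\qquad \varphi(d)\equiv\frac{c}{\lambda+1/d}.
\]
For $u\ge1$ we have $\varphi(u\bar d)\le u\varphi(\bar d)$.
The residual at $d=u\bar d$ therefore satisfies
\begin{equation}\label{eq:warm}
d-1-\varphi(d)\ \ge\ u\bar d-1-u(\bar d-1)\ =\ u-1.
\end{equation}
For $u\le1$ both inequalities are reversed.
Hence \emph{the relative error is at most the absolute value of the residual}, whatever $c$ and $\lambda$ are.
This computation uses only order and scaling, so it carries over to two unknowns and to noncommuting matrices.

\subsection{Our Main Contributions}

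The limiting formulas below are those of~\cite{LCM20}. Our contribution is their proof.
\begin{enumerate}
\item
We prove the deterministic equivalent (Theorem~\ref{theo:Q}) from Gaussian concentration alone, with the rate $O(n^{-1/2})$ and for arbitrary $p$.
The argument uses no Hanson--Wright type lemma, no separate concentration result for traces, no expansion of a random inverse, and no contraction estimate.
All of it is in Appendix~\ref{app:Q}.
\item
We deduce the training and test errors (Theorems~\ref{theo:train} and~\ref{theo:test}) from the same resolvent estimate.
The test error formula is obtained for deterministic training and test sets of bounded norm, so that~\cite[Assumption~2]{LCM20} can be dropped.
\end{enumerate}

\subsection{Related Work}

\paragraph{Random features and concentration.}
The closest proofs are those of~\cite{LCM20} and of Louart, Liao and Couillet~\cite{LLC18}, who treat a single Lipschitz activation.
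They combine the classical leave-one-out method~\cite{SB95} with concentration of measure, as proposed by El Karoui~\cite{ElK09}.
We keep their outline, including an intermediate equivalent built from an expected resolvent.
Section~\ref{sec:discussion} lists the steps that we remove.

\paragraph{General deterministic equivalents.}
Yaskov~\cite{Yas16} gave a short proof of the Mar\v{c}enko--Pastur theorem, which concerns the normalized trace.
For the full resolvent, the method has been streamlined and sharpened by Chouard~\cite{Cho22}, Schr\"oder et al.~\cite{SDCL24} and Louart~\cite{Lou21}.
The Lipschitz bound on the resolvent that we reprove is standard there; see~\cite[Proposition~4.3]{Cho22}.
These works concern independent columns, and the directional estimates of~\cite{Cho22,Lou21} restrict the size of the second-moment matrix in a way that excludes $\K_{\cos}$.
Blocks of dependent columns appear in the study of data augmentation by Morisset, Durmus and Hardy~\cite{MDH26}.
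They also appear in the comparison theorem of Young, Mont\'ufar and Sonthalia~\cite{YMS}, which assumes bounded directional moments.

\paragraph{Monotone fixed-point equations.}
Comparing two solutions at the coordinate where their ratio is largest is Yates' uniqueness argument for standard interference functions~\cite{Yat95}.
That work is cited in~\cite{LCM20} for existence and uniqueness.
Louart and Couillet~\cite{LC20} built a contraction theory for such maps around a ``stable semi-metric,'' and contraction estimates also drive~\cite{Cho22,Lou21}.
Our Lemma~\ref{lem:scaling} is Yates' comparison with the residual kept in the inequality.

\paragraph{Training and test errors.}
For a single activation and fixed data, a test error formula was conjectured in~\cite{LLC18}.
Latourelle-Vigeant and Paquette~\cite{LVP23} proved convergence to it for centered features, using a Dyson equation for linearizations.
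Obtaining second-order quantities by differentiating a first-order equivalent is a familiar device~\cite{LLC18,MM22,Lou21}.
We apply it to the weight of the test set.

\subsection{Organization of the Paper}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.
We set $\|\A\|_{L^r}\equiv(\EE\|\A\|^r)^{1/r}$.
Lipschitz constants refer to the Frobenius norm, and a matrix is $O(\varepsilon)$ if its spectral norm is.
The indices $\sigma,\tau$ range over $\{\cos,\sin\}$.

Section~\ref{sec:main} states the results, Section~\ref{sec:discussion} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Main Technical Results}
\label{sec:main}

The data are deterministic, $\lambda>0$ is fixed, and expectations are taken over $\W$.

\begin{Assumption}\label{ass}
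As $n\to\infty$,
\begin{enumerate}
\item the ratio $N/n$ stays bounded away from $0$ and $\infty$;
\item $\|\X\|=O(1)$, and the targets $\y\in\RR^n$ satisfy $\|\y\|_\infty=O(1)$.
\end{enumerate}
\end{Assumption}

\noindent
This is~\cite[Assumption~1]{LCM20} without its condition on $p/n$.

\subsection{Asymptotic Deterministic Equivalent}

For $\w\sim\NN(\zo,\I_p)$, let $\K_\sigma(\X,\X')\equiv\EE[\sigma(\X^\T\w)\sigma(\w^\T\X')]$ and $\K_\sigma\equiv\K_\sigma(\X,\X)$.
The product-to-sum formulas and $\EE\cos(\w^\T\x)=e^{-\|\x\|^2/2}$ give
\[
[\K_{\cos}(\X,\X')]_{ij}=e^{-\frac12(\|\x_i\|^2+\|\x_j'\|^2)}\cosh(\x_i^\T\x_j'),\qquad
[\K_{\sin}(\X,\X')]_{ij}=e^{-\frac12(\|\x_i\|^2+\|\x_j'\|^2)}\sinh(\x_i^\T\x_j').
\]

\begin{Theorem}[Equivalent of the expected resolvent]\label{theo:Q}
The system
\begin{equation}\label{eq:fixed}
\delta_\sigma=\frac1n\tr(\K_\sigma\bar\Q),\qquad
\bar\Q\equiv\left(\frac Nn\Big(\frac{\K_{\cos}}{1+\delta_{\cos}}+\frac{\K_{\sin}}{1+\delta_{\sin}}\Big)+\lambda\I_n\right)^{-1}
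\end{equation}
has exactly one solution $(\delta_{\cos},\delta_{\sin})\in[0,\infty)^2$, and this solution is positive if $\X\ne\zo$.
Under Assumption~\ref{ass},
\[
\|\EE[\Q]-\bar\Q\|=O(n^{-1/2}).
\]
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:Q}.
\end{proof}

\begin{Remark}
The estimate holds for all finite $n,p,N$.
It reads $\|\EE[\Q]-\bar\Q\|\le C/(\lambda\sqrt N)$, where $C$ depends only on an upper bound for $\lambda^{-1/2}\max\{1,\|\X\|\sqrt{N/n}\}$.
\end{Remark}

\subsection{Asymptotic Training Performance}

The ridge regressor is $\bbeta\equiv\frac1n\bSigma_\X\Q\y$, and its training error is $E_\train\equiv\frac1n\|\y-\bSigma_\X^\T\bbeta\|^2$.
Define $\bar\D,\bPsi,\bOmega\in\RR^{2\times2}$ and $\bq\in\RR^2$ by
\begin{gather*}
\bar\D\equiv\diag(1+\delta_{\cos},1+\delta_{\sin}),\qquad
\Psi_{\sigma\tau}\equiv\frac N{n^2}\tr(\bar\Q\K_\sigma\bar\Q\K_\tau),\\
\bOmega\equiv(\I_2-\bPsi\bar\D^{-2})^{-1},\qquad
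q_\sigma\equiv\y^\T\bar\Q\K_\sigma\bar\Q\y.
\end{gather*}
The proof shows that this inverse exists and is bounded.

\begin{Theorem}[Training error]\label{theo:train}
Under Assumption~\ref{ass}, $E_\train-\bar E_\train\to0$ almost surely, where
\[
\bar E_\train\equiv\frac{\lambda^2}n\|\bar\Q\y\|^2+\frac{N\lambda^2}{n^2}\,\btheta^\T\bar\D^{-2}\bOmega\,\bq,
\qquad \theta_\sigma\equiv\frac1n\tr(\bar\Q\K_\sigma\bar\Q).
\]
\end{Theorem}
\begin{proof}
This is a special case of Theorem~\ref{theo:test}; see the end of Appendix~\ref{app:test}.
\end{proof}

\subsection{Asymptotic Test Performance}

For a test set $\hat\X\in\RR^{p\times\hat n}$, $\hat\y\in\RR^{\hat n}$, let
\[
E_\test\equiv\frac1{\hat n}\|\hat\y-\bSigma_{\hat\X}^\T\bbeta\|^2,\qquad
\hat\bPhi\equiv\sum_\sigma\frac{\K_\sigma(\hat\X,\X)}{1+\delta_\sigma}.
\]

\begin{Theorem}[Test error]\label{theo:test}
Let Assumption~\ref{ass} hold.
Suppose that $\|\hat\X\|$ and $\|\hat\y\|_\infty$ are bounded, and that $\hat n/n$ is bounded away from $0$ and $\infty$.
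Then $E_\test-\bar E_\test\to0$ almost surely, where
\begin{align*}
\bar E_\test&\equiv\frac1{\hat n}\Big\|\hat\y-\frac Nn\hat\bPhi\bar\Q\y\Big\|^2+\frac{N^2}{n^2\hat n}\,\bTheta^\T\bar\D^{-2}\bOmega\,\bq,\\
\Theta_\sigma&\equiv\frac1N\tr\K_\sigma(\hat\X,\hat\X)+\frac N{n^2}\tr(\bar\Q\hat\bPhi^\T\hat\bPhi\bar\Q\K_\sigma)-\frac2n\tr\big(\bar\Q\hat\bPhi^\T\K_\sigma(\hat\X,\X)\big).
\end{align*}
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:test}.
\end{proof}

\begin{Remark}
By conditioning, Theorem~\ref{theo:test} covers random data that are independent of $\W$ and satisfy the norm bounds almost surely.
It therefore contains~\cite[Theorem~3]{LCM20}.
The samples need not be concentrated or mutually independent, and the test set need not resemble the training set.
\end{Remark}

\section{Additional Discussion}
\label{sec:discussion}

Since the formulas are unchanged, we refer to~\cite{LCM20} for experiments and compare only the proofs.

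\paragraph{Quadratic forms.}
The proof in~\cite{LCM20} adapts two lemmas of~\cite{LLC18}, one for quadratic forms with a fixed matrix and one for quadratic forms with a random resolvent.
Similarly,~\cite{Cho22} combines a Hanson--Wright inequality with concentration of traces.
But $\cos^2+\sin^2=1$, so the normalized features are bounded.
The quadratic form is then a product of three bounded Lipschitz maps, and Gaussian concentration applies to it directly.

\paragraph{The remainder.}
In~\cite{LCM20}, the inverse of a random $2\times2$ matrix is expanded, and the main remainder is left to a symmetrization argument that is only indicated.
We never invert that matrix.
The remainder in~\eqref{eq:key} is then $N$ times a product of three factors of size $N^{-1/2}$.
The norm of $\K_{\cos}$ plays no role, because the outer two factors each pair the features with a resolvent that absorbs them; see~\eqref{eq:L2}.

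\paragraph{The fixed point.}
In~\cite{LCM20}, existence and uniqueness are quoted, and stability is argued separately by trace inequalities.
The bound displayed there for the cosine unknown leaves out the contribution of the sine unknown, so a complete version needs a coupled estimate.
Lemma~\ref{lem:scaling} treats both unknowns at once by the computation~\eqref{eq:warm}.
It also yields the bound on $\bOmega$.

\paragraph{The two errors.}
The error formulas are derived in~\cite{LCM20} from an equivalent for products of two resolvents, followed, for the test error, by a double sum over frequencies.
Here both are replaced by a first-order expansion of a deterministic equation.

\section{Conclusion}
\label{sec:conclusion}

The RFF deterministic equivalent rests on three properties of the feature pair: it is bounded, it is Lipschitz in the frequency, and its cross moment vanishes.
These properties survive a reweighting of the samples, which is why the same estimate also gives the training and test errors.
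As in the theorems of~\cite{LCM20}, the penalty $\lambda$ is fixed and positive.
The relative error bound of Lemma~\ref{lem:scaling} does not depend on $\lambda$, but our bound on the residual does, and we make no claim about the ridgeless limit.

\appendix

\section{Proof of Theorem~\ref{theo:Q}}
\label{app:Q}

We use Gaussian concentration~\cite[Theorem~5.6]{BLM13}: a real $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:gauss}
\mathbb P(|f-\EE f|>s)\le2e^{-s^2/(2\ell^2)}\quad(s>0),
\qquad\text{and hence}\qquad
\|f-\EE f\|_{L^4}\le2\ell.
\end{equation}

Let $\V(\w)=[\bv_{\cos}(\w),\bv_{\sin}(\w)]\equiv(n\lambda)^{-1/2}[\cos(\X^\T\w),\sin(\X^\T\w)]$.
For any $\kappa\ge\lambda^{-1/2}\max\{1,\|\X\|\sqrt{N/n}\}$,
\begin{equation}\label{eq:H}
\|\V(\w)\|_F\le\kappa,\qquad
\V(\cdot)\text{ is }\frac\kappa{\sqrt N}\text{-Lipschitz},\qquad
\EE[\bv_{\cos}\bv_{\sin}^\T]=\zo.
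\end{equation}
Indeed, $x\mapsto(\cos x,\sin x)$ traces the unit circle at unit speed, and $\bv_{\cos}\bv_{\sin}^\T$ is odd in $\w$.
With $\w_1,\ldots,\w_N$ the rows of $\W$, and for $\bd\in(0,\infty)^2$, set
\begin{gather*}
\bS\equiv[\V(\w_1),\ldots,\V(\w_N)],\qquad
\R\equiv(\I+\bS\bS^\T)^{-1},\qquad
\bC_\sigma\equiv\EE[\bv_\sigma\bv_\sigma^\T],\\
\bG(\bd)\equiv\Big(\I+N\sum_\sigma\frac{\bC_\sigma}{d_\sigma}\Big)^{-1},\qquad
F_\sigma(\bd)\equiv d_\sigma-1-\tr(\bC_\sigma\bG(\bd)).
\end{gather*}
Then $\R=\lambda\Q$ and $\bC_\sigma=\K_\sigma/(n\lambda)$.
With $\bar d_\sigma=1+\delta_\sigma$, the system~\eqref{eq:fixed} reads $F(\bar\bd)=\zo$, and $\bG(\bar\bd)=\lambda\bar\Q$.
If $\X\neq\zo$, both $\K_\sigma$ are nonzero, so that a solution has $\delta_\sigma>0$.
Theorem~\ref{theo:Q} thus follows from the next statement.

\begin{Proposition}\label{prop}
Let $\V(\cdot)$ be any map with two columns that satisfies~\eqref{eq:H}.
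Then $F$ has a unique zero $\bar\bd$ in $(0,\infty)^2$, and $\|\EE[\R]-\bG(\bar\bd)\|=O(N^{-1/2})$, with a constant that depends only on $\kappa$.
\end{Proposition}

Note that $\tr\bC_\sigma\le\kappa^2$, and that $\R$ and $\bG(\bd)$ have norm at most $1$.
We begin with the deterministic part.

\begin{Lemma}[The residual bounds the error]\label{lem:scaling}
The map $F$ has a zero $\bar\bd\in[1,1+\kappa^2]^2$, and every $\bd\in(0,\infty)^2$ satisfies
\[
\max_\sigma|d_\sigma/\bar d_\sigma-1|\le\|F(\bd)\|_\infty,\qquad
\|\bG(\bd)-\bG(\bar\bd)\|\le\|F(\bd)\|_\infty.
\]
In particular, the zero is unique.
\end{Lemma}

\begin{proof}
The map $\bd\mapsto\bd-F(\bd)$ is continuous, preserves the coordinatewise order, and sends $[1,1+\kappa^2]^2$ into itself.
Its iterates from $(1,1)$ increase to a zero $\bar\bd$ of $F$.

Let $s$ and $u$ be the smallest and the largest of the three numbers $1$, $d_{\cos}/\bar d_{\cos}$, $d_{\sin}/\bar d_{\sin}$.
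Comparing the inverses term by term gives
\[
s\,\bG(\bar\bd)\preceq\bG(\bd)\preceq u\,\bG(\bar\bd).
\]
If $u>1$, choose $\sigma$ with $d_\sigma=u\bar d_\sigma$.
Then $F_\sigma(\bd)\ge u\bar d_\sigma-1-u(\bar d_\sigma-1)=u-1$.
If $s<1$, choose $\sigma$ with $d_\sigma=s\bar d_\sigma$, and in the same way $F_\sigma(\bd)\le s-1$.
Thus $u-1$ and $1-s$ are at most $\|F(\bd)\|_\infty$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{The identity.}
Write $\V=\V(\w_N)$ and set
\[
\bP\equiv(\I+\bS\bS^\T-\V\V^\T)^{-1},\qquad
\A\equiv\I_2+\V^\T\bP\V,\qquad
\D\equiv\EE[\A].
\]
The matrix $\bP$ is independent of $\V$.
By~\eqref{eq:H}, $\D$ is therefore diagonal, with entries $d_\sigma=1+\tr(\bC_\sigma\EE[\bP])\ge1$.
Let $\bG\equiv\bG(\bd)$, so that $\bG^{-1}=\I+N\EE[\V\D^{-1}\V^\T]$.
The resolvent identity $\bP-\R=\R\V\V^\T\bP$ gives $\bP\V=\R\V\A$.
By independence in the first line, and exchangeability of the $\w_i$ in the second,
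\begin{align*}
\EE[\bP]\,\bG^{-1}&=\EE[\bP]+N\EE[\bP\V\D^{-1}\V^\T]=\EE[\bP]+N\EE[\R\V\A\D^{-1}\V^\T],\\
\I&=\EE[\R(\I+\bS\bS^\T)]=\EE[\R]+N\EE[\R\V\V^\T].
\end{align*}
Subtract, and multiply by $\ba^\T$ on the left and $\bG\bb$ on the right, for deterministic unit vectors $\ba,\bb$.
With $\bxi\equiv\V^\T\R\ba$ and $\bzeta\equiv\D^{-1}\V^\T\bG\bb$, we get
\begin{equation}\label{eq:key}
\ba^\T(\EE[\bP]-\bG)\bb=\ba^\T\EE[\bP-\R]\,\bG\bb+N\,\EE[\bxi^\T(\A-\D)\bzeta].
\end{equation}

\emph{The three factors.}
The singular values of $\bS^\T\R$ have the form $x/(1+x^2)$, so $\|\bS^\T\R\|\le\frac12$.
Exchangeability and $\D^{-2}\preceq\D^{-1}$ give
\begin{equation}\label{eq:L2}
N\,\EE\|\bxi\|^2=\EE\|\bS^\T\R\ba\|^2\le1,\qquad
N\,\EE\|\bzeta\|^2\le\bb^\T\bG(\bG^{-1}-\I)\bG\bb\le1.
\end{equation}
The derivative of $\bS\mapsto\R$ in a direction $\dot\bS$ is $-\R\dot\bS\bS^\T\R-\R\bS\dot\bS^\T\R$, whose Frobenius norm is at most $\|\dot\bS\|_F$.
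Hence $\R$, and likewise $\bP$, is an $\ell$-Lipschitz function of $\W$, with $\ell=\kappa/\sqrt N$.
Since $\|\V\|\le\kappa$ and $\|\bP\|\le1$, the matrix $\A$ is $(2\kappa+\kappa^2)\ell$-Lipschitz.
The vector $\bzeta$ is $\ell$-Lipschitz, and $\|\EE\bzeta\|\le N^{-1/2}$ by~\eqref{eq:L2}.
Applying~\eqref{eq:gauss} to the four entries of $\A$ and the two entries of $\bzeta$, we obtain
\[
\|\A-\D\|_{L^4}=O(N^{-1/2}),\qquad\|\bzeta\|_{L^4}=O(N^{-1/2}).
\]

\emph{Conclusion.}
By H\"older's inequality, uniformly in $\ba$ and $\bb$,
\begin{gather*}
|\ba^\T\EE[\bP-\R]\bb|=|\EE[\bxi^\T\V^\T\bP\bb]|\le\kappa N^{-1/2},\\
N\,|\EE[\bxi^\T(\A-\D)\bzeta]|\le N\,\|\bxi\|_{L^2}\|\A-\D\|_{L^4}\|\bzeta\|_{L^4}=O(N^{-1/2}).
\end{gather*}
So $\EE[\R]-\EE[\bP]=O(N^{-1/2})$, and then $\EE[\bP]-\bG=O(N^{-1/2})$ by~\eqref{eq:key}.
Finally, $F_\sigma(\bd)=\tr(\bC_\sigma(\EE[\bP]-\bG))$, so Lemma~\ref{lem:scaling} gives
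$\|\bG-\bG(\bar\bd)\|\le\kappa^2\|\EE[\bP]-\bG\|=O(N^{-1/2})$.
Adding these three differences proves the proposition, and with it Theorem~\ref{theo:Q}.
\end{proof}

\section{Proof of Theorems~\ref{theo:train} and~\ref{theo:test}}
\label{app:test}

We apply Proposition~\ref{prop} to the training and test points together, with a weight $t\in[0,1]$ on the test points, and compare the terms of first order in $t$.
All implied constants are uniform in $n$ and $t$.

\subsection{Weighting the Test Points}

Let $\Z\equiv[\X,\hat\X]$ and $\z\equiv n^{-1/2}[\y^\T,\hat\y^\T]^\T$, so that $\|\Z\|$ and $\|\z\|$ are bounded.
From now on,
\[
\V(\w)\equiv(n\lambda)^{-1/2}[\cos(\Z^\T\w),\sin(\Z^\T\w)].
\]
This map satisfies~\eqref{eq:H} with some $\kappa=O(1)$.
The matrices $\bS$ and $\bC_\sigma=\K_\sigma(\Z,\Z)/(n\lambda)$ are built from it as before, and we write $\M(\bd)\equiv N\sum_\sigma\bC_\sigma/d_\sigma$.
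For $\bT\equiv\diag(\I_n,\sqrt t\,\I_{\hat n})$ and $\M\succeq\zo$, set
\[
\cR_t(\M)\equiv\bT(\I+\bT\M\bT)^{-1}\bT.
\]
For $t>0$ this equals $(\bT^{-2}+\M)^{-1}$. Hence, with $t=0$ included by continuity,
\begin{equation}\label{eq:absorb}
\|\cR_t(\M)\|\le1,\qquad\|\M^{1/2}\cR_t(\M)^{1/2}\|\le1.
\end{equation}

The map $\bT\V(\cdot)$ satisfies~\eqref{eq:H} with the same $\kappa$.
Its fixed-point equation is
\[
F^t_\sigma(\bd)\equiv d_\sigma-1-\tr\big(\bC_\sigma\cR_t(\M(\bd))\big)=0.
\]
Call the solution $\bd^t$.
For $t=0$ the equation is~\eqref{eq:fixed}, so $d^0_\sigma=\bar d_\sigma=1+\delta_\sigma$.
Define
\[
f(t)\equiv\z^\T\cR_t(\bS\bS^\T)\z,\qquad\bar f(t)\equiv\z^\T\cR_t(\M(\bd^t))\z.
\]
Proposition~\ref{prop} gives $\EE f(t)=\bar f(t)+O(n^{-1/2})$, and its proof shows that $f(t)$ is $O(n^{-1/2})$-Lipschitz in $\W$.
By~\eqref{eq:gauss}, for each $t$,
\begin{equation}\label{eq:f-close}
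f(t)=\bar f(t)+O\big(\sqrt{(\log n)/n}\big)\quad\text{with probability at least }1-n^{-2}.
\end{equation}

To expand both sides we use the next lemma. Block indices $1$ and $2$ refer to the training and test points.

\begin{Lemma}[Small weights]\label{lem:schur}
Let $\M\succeq\zo$.
Suppose that $\bL=[-\bH,\I_{\hat n}]$ satisfies $\|\bH\|=O(1)$ and $\|\bL\M\bL^\T\|=O(1)$.
Put $\B\equiv\M_{21}(\I+\M_{11})^{-1}$ and $\J\equiv[-\B,\I_{\hat n}]$.
Then $\|\J\|=O(1)$, and
\[
\cR_t(\M)-\cR_0(\M)=t\,\J^\T\J+O(t^2),\qquad
\M^{1/2}\big(\cR_t(\M)-\cR_0(\M)\big)=O(t).
\]
\end{Lemma}

\begin{proof}
Let $\bGamma\equiv\M_{22}-\B\M_{12}$.
Completing the square gives, for any $\bH$,
\[
\bL\M\bL^\T+\bH\bH^\T=\bGamma+(\bH-\B)(\I+\M_{11})(\bH-\B)^\T.
\]
Using this identity for $\B$ and for the given $\bH$, we find
\[
\J\M\J^\T+\B\B^\T=\bGamma\preceq\bL\M\bL^\T+\bH\bH^\T.
\]
So $\bGamma\succeq\zo$, and $\bGamma$, $\J$ and $\M^{1/2}\J^\T$ are $O(1)$.
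Block inversion of $\I+\bT\M\bT$, whose Schur complement is $\I+t\bGamma$, gives
$\cR_t(\M)-\cR_0(\M)=t\,\J^\T(\I+t\bGamma)^{-1}\J$.
Both estimates follow.
\end{proof}

We choose $\bL$ to cancel the mean of the features.
Let $\bmu\equiv\EE\cos(\X^\T\w)$, $\hat\bmu\equiv\EE\cos(\hat\X^\T\w)$ and $\bH\equiv\hat\bmu\bmu^\T/\|\bmu\|^2$.
Since $\mu_i=e^{-\|\x_i\|^2/2}\ge e^{-\|\X\|^2/2}$, we have $\|\bH\|\le\sqrt{\hat n/n}\,e^{\|\X\|^2/2}=O(1)$.
Since $\bH\bmu=\hat\bmu$ and the sine features are centered, $\EE[\bL\V(\w)]=\zo$.

\subsection{The Random Side}

For unit vectors $\ba$ and $\bb$, the variable $\ba^\T\bL\bS\bb$ is centered and $O(n^{-1/2})$-Lipschitz in $\W$.
The unit sphere of $\RR^k$ has a $\frac14$-net of at most $9^k$ points, and the norm of a matrix is at most twice the maximum of its bilinear form over two such nets~\cite[Sections~4.2 and~4.4]{Ver18}.
By~\eqref{eq:gauss} and a union bound over $9^{\hat n+2N}$ pairs, $\|\bL\bS\|=O(1)$ with probability at least $1-e^{-n}$.

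On this event Lemma~\ref{lem:schur} applies to $\M=\bS\bS^\T$.
Here $\B=\frac1n\bSigma_{\hat\X}^\T\bSigma_\X\Q$, so that $\J\z=n^{-1/2}(\hat\y-\bSigma_{\hat\X}^\T\bbeta)$.
Therefore
\begin{equation}\label{eq:random}
f(t)-f(0)=t\,\frac{\hat n}n\,E_\test+O(t^2).
\end{equation}

\subsection{The Deterministic Side}

Now let $\M\equiv\M(\bar\bd)$, $\R_t\equiv\cR_t(\M)$ and $\R'\equiv\cR_t(\M(\bd^t))$.
For a unit vector $\ba$, the variable $\ba^\T\bL\bv_\sigma$ is centered and $O(N^{-1/2})$-Lipschitz.
Its second moment is $O(1/N)$ by~\eqref{eq:gauss}.
Thus $\|\bL\M\bL^\T\|=O(1)$, and Lemma~\ref{lem:schur} applies, with
\[
\R_0=\diag(\lambda\bar\Q,\zo),\qquad\J=\Big[-\frac Nn\hat\bPhi\bar\Q,\ \I_{\hat n}\Big].
\]
Substituting these two matrices gives
\begin{equation}\label{eq:dictionary}
\tr(\J\bC_\sigma\J^\T)=\frac N{n\lambda}\Theta_\sigma,\qquad
N\tr(\bC_\sigma\R_0\bC_\tau\R_0)=\Psi_{\sigma\tau},\qquad
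N\z^\T\R_0\bC_\sigma\R_0\z=\frac{N\lambda}{n^2}q_\sigma.
\end{equation}

We use Lemma~\ref{lem:scaling} twice.
First, the Jacobian of $F^0$ at $\bar\bd$ is $\I_2-\bPsi\bar\D^{-2}$.
Taking $\bd=\bar\bd+\varepsilon\bh$ in the lemma and letting $\varepsilon\to0$ yields
\[
\|\bh\|_\infty\le(1+\kappa^2)\|(\I_2-\bPsi\bar\D^{-2})\bh\|_\infty\quad\text{for all }\bh\in\RR^2.
\]
Hence $\bOmega$ exists and is $O(1)$.
Second, $F^t_\sigma(\bar\bd)=-\tr(\bC_\sigma(\R_t-\R_0))=O(t)$, so the lemma applied to $F^t$ gives $\bd^t-\bar\bd=O(t)$.

Let $t>0$, and put
\[
g_\sigma\equiv\frac1{\bar d_\sigma}-\frac1{d^t_\sigma}=O(t),\qquad
\bDelta\equiv\M-\M(\bd^t)=N\sum_\sigma g_\sigma\bC_\sigma.
\]
Since $\pm\bDelta\preceq O(t)\,\M$, we can write $\bDelta=\M^{1/2}\bE\M^{1/2}$ with $\|\bE\|=O(t)$.
Two applications of the resolvent identity give
\[
\R'=\R_t+\R_t\bDelta\R_t+\R_t\bDelta\R'\bDelta\R_t.
\]
By~\eqref{eq:absorb} and $\M\preceq(1+\kappa^2)\M(\bd^t)$, the matrices $\M^{1/2}\R_t$ and $\M^{1/2}\R'\M^{1/2}$ are $O(1)$.
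The last term is therefore $O(t^2)$.
Applying the two estimates of Lemma~\ref{lem:schur} to the first two terms, we obtain
\begin{equation}\label{eq:expansion}
\R'-\R_0=t\,\J^\T\J+N\sum_\tau g_\tau\R_0\bC_\tau\R_0+O(t^2).
\end{equation}

Take the trace of~\eqref{eq:expansion} against $\bC_\sigma$, and recall that $\tr\bC_\sigma\le\kappa^2$.
The left side becomes $d^t_\sigma-\bar d_\sigma=\bar d_\sigma^{\,2}g_\sigma+O(t^2)$.
By~\eqref{eq:dictionary},
\[
(\bar\D^2-\bPsi)\,\bg=t\,\frac N{n\lambda}\bTheta+O(t^2),
\qquad\text{so}\qquad
\bg=t\,\frac N{n\lambda}\bar\D^{-2}\bOmega\,\bTheta+O(t^2).
\]
The matrix $\bar\D^{-2}\bOmega=(\bar\D^2-\bPsi)^{-1}$ is symmetric.
Evaluating the quadratic form of~\eqref{eq:expansion} at $\z$ now gives
\begin{equation}\label{eq:deterministic}
\bar f(t)-\bar f(0)
=\frac tn\Big\|\hat\y-\frac Nn\hat\bPhi\bar\Q\y\Big\|^2+\frac{N\lambda}{n^2}\,\bg^\T\bq+O(t^2)
=t\,\frac{\hat n}n\,\bar E_\test+O(t^2).
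\end{equation}

\subsection{End of the Proof}

Take $t=((\log n)/n)^{1/4}$.
Subtract~\eqref{eq:deterministic} from~\eqref{eq:random}, use~\eqref{eq:f-close} at $0$ and at $t$, and divide by $t\hat n/n$.
With probability at least $1-2n^{-2}-e^{-n}$,
\[
|E_\test-\bar E_\test|=O\big(((\log n)/n)^{1/4}\big).
\]
The Borel--Cantelli lemma proves Theorem~\ref{theo:test}.

For Theorem~\ref{theo:train}, take $(\hat\X,\hat\y)=(\X,\y)$, so that $E_\test=E_\train$.
Then $\I_n-\frac Nn\hat\bPhi\bar\Q=\lambda\bar\Q$, and the first term of $\bar E_\test$ is $\frac{\lambda^2}n\|\bar\Q\y\|^2$.
All four blocks of $\bC_\sigma$ equal $\K_\sigma/(n\lambda)$, so $\J\bC_\sigma\J^\T=\frac\lambda n\bar\Q\K_\sigma\bar\Q$.
By~\eqref{eq:dictionary}, $\bTheta=\frac{n\lambda^2}N\btheta$, and hence $\bar E_\test=\bar E_\train$.
\qed

\end{document}
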